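# A Sharp Convergence Threshold for First-Order Meta Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta federated learning (FL) trains a shared initialization that each agent personalizes with $\nu$ gradient steps of size $\alpha$. The Hessians in the meta-gradient are commonly dropped. We determine when the resulting first-order (FO) algorithm converges on $\mu$-strongly convex, $L$-smooth losses. For $\alpha L<1$, the answer depends on the angle

$$\Theta=\arcsin\frac{L-\mu}{L+\mu}+\nu\arcsin\frac{\alpha(L-\mu)}{2-\alpha(L+\mu)}.$$

If $\Theta<\pi/2$, the algorithm converges linearly for every federation. If $\Theta>\pi/2$, two agents can make it reproduce arbitrary smooth dynamics, and any algorithm needs $e^{\Omega(d)}$ queries in dimension $d$ to find one of its rest points to constant accuracy. When $\alpha\nu(L-\mu)$ exceeds a universal constant, it can diverge geometrically even with identical agents.

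The threshold is an instance of a dichotomy that we prove for all sequential first-order update rules with fixed coefficients. We also characterize the behaviors on quadratic losses that a convergent rule can have. This gives a modified FO update that uses the same number of gradients and tolerates a fine-tuning horizon longer by a factor of order $\sqrt{L/\mu}$. That horizon is optimal within a factor of two.

## 1 Introduction

In federated learning (FL), $N$ agents train a model through a server while keeping their data local [2]. Agent $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and the usual aim is to minimize the average loss. A single model may serve heterogeneous agents poorly. Building on model-agnostic meta learning (MAML) [3], Fallah et al. [4] therefore scored the shared model by its loss after one local gradient step. Jamali, Saber and Bae [1] allow any number $\nu$ of steps:

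$$F(w):=\frac1N\sum_{i=1}^N f_i(w^i_\nu),\qquad w^i_0=w,\qquad w^i_{l+1}=w^i_l-\alpha\nabla f_i(w^i_l). \tag{1}$$

The gradient of $F$ contains $\nu$ Hessians per agent. The first-order (FO) variant [1, 3, 4] discards them and moves against

$$V(w):=\frac1N\sum_{i=1}^N\nabla f_i(w^i_\nu). \tag{2}$$

This direction is known to be biased. We study the more basic question of whether the iteration converges at all.

Most earlier analyses measure the bias. Fallah et al. [5] bound it for one step, and Beikmohammadi et al. [6] do so in federated reinforcement learning. The bias term for general $\nu$ in [1] exceeds the a priori bound on $\|\nabla F\|$, so it does not constrain the iterates. Ji et al. [7] analyze multi-step MAML with Hessians when $\alpha\nu L$ is a small constant. Chayti and Jaggi [8] obtain a convergent first-order method for a different, bilevel objective.

Less is known about the dynamics. On quadratic losses, Charles and Konečný [9] showed that $V$ is the gradient of a surrogate loss, and FO then converges for every $\nu$ if $\alpha L<1$. Charles and Rush [10] showed that local-update fields need not be gradients in general. FedAvg and Reptile [11] nevertheless converge on strongly convex losses, because they average contractions [12]. For $\nu=1$, each summand of (2) is an extragradient operator, and such operators can fail to be cocoercive [13]. To our knowledge, no exact convergence condition for (2) beyond quadratic losses was known.

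This paper gives that condition. Put

$$\lambda=\frac{L+\mu}2,\quad \Delta=\frac{L-\mu}2,\quad \theta_0=\arcsin\frac{\Delta}{\lambda},\quad \theta_1=\arcsin\frac{\alpha\Delta}{1-\alpha\lambda}. \tag{3}$$

Theorems 2 and 3 establish the following regimes for FO.

| Condition | Behavior on strongly convex, smooth losses |
|---|---|
| $\theta_0+\nu\theta_1<\pi/2$ | Linear convergence for every federation |
| $\theta_0+\nu\theta_1>\pi/2$ | Arbitrary dynamics and exponential query complexity, with two agents |
| $\nu\theta_1\le\pi/2$ | Bounded iterates for every federation |
| $\nu\sin\theta_1\ge52$ | Geometric divergence is possible with identical agents |

For small $\alpha L$ and large $L/\mu$, the threshold is at $\alpha\nu L\approx4\sqrt{\mu/L}$. Hence no constant bound on $\alpha\nu L$ guarantees convergence of FO at all condition numbers. Theorem 1 proves the underlying dichotomy for general first-order rules. Theorem 4 determines how far a redesign of the rule can help.

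The proofs use several known ideas:

- Angles of positive operators and their products go back to Gustafson [14]; see also [15].
- Testing an algorithm against time-varying Hessians is standard in control-theoretic analysis [16], and Attia and Koren [17] realize such Hessians along a trajectory.
- Embedding arbitrary dynamics in a restricted class of systems follows the example of Smale [18].
- Our hard vector field is a smooth version of the path constructions in [19, 20].
- Spiraling gradient orbits of convex functions appear in [21].
- The modified update is an explicit realization of the kind provided by the positive real lemma [22].

## 2 First-Order Meta FL under Multiple Fine-Tuning Steps

### 2.1 General First-Order Rules

A *rule* is a list of real coefficients $h_{lj}$ and $c_l$, with $0\le j<l\le\nu$ for the former and $0\le l\le\nu$ for the latter. Given a loss $f$ and a model $w$, it computes

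$$w_l=w-\sum_{j<l}h_{lj}\nabla f(w_j),\qquad V_f(w)=\sum_{l=0}^{\nu}c_l\nabla f(w_l). \tag{4}$$

We require $\nu\ge1$, $c_\nu\ne0$ and $h_{l,l-1}\ne0$, so each query uses the preceding gradient. FO has $h_{lj}=\alpha$, $c_\nu=1$, and all other $c_l=0$. FedAvg, Reptile and their versions with client momentum are also rules. For a federation we write $V=\frac1N\sum_iV_{f_i}$. A zero of $V$ is a *rest point*.

A *configuration* is a tuple $\mathbf H=(H_0,\dots,H_\nu)$ of symmetric matrices of a common size with spectra in $[\mu,L]$. Define

$$J_l=I-\sum_{j<l}h_{lj}H_jJ_j,\qquad A(\mathbf H)=\sum_{l=0}^\nu c_lH_lJ_l. \tag{5}$$

When every $H_l$ is the same scalar $h$, these become polynomials $q_l(h)$ and $p(h)$ of degrees $l$ and $\nu+1$.

**Definition 1.** The polynomial $p$ is the *response* of the rule. Its *margin* is

$$m:=\inf_{\mathbf H,\ \|v\|=1}\langle v,A(\mathbf H)v\rangle,$$

where configurations of all sizes are allowed. We also put $M:=\sup_{\mathbf H}\|A(\mathbf H)\|<\infty$.

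**Remark 1.** On a quadratic loss with Hessian $H$ and minimizer $w^*$, we have $V_f(w)=p(H)(w-w^*)$. FO has response $h(1-\alpha h)^\nu$. The exact meta-gradient corresponds to $h(1-\alpha h)^{2\nu}$.

### 2.2 First-Order Meta FL Algorithm

We study the federated procedure of [1] with exact gradients and full participation. The failures shown below are therefore not caused by sampling noise.

> **Algorithm 1: First-Order Meta FL**
>
> **Input:** initial model $w^{(0)}$, stepsize $\beta>0$, number of local updates $\tau$, and a rule (4).
>
> For $k=0,1,\dots$:
> 1. Each agent $i$ sets $u_i\leftarrow w^{(k)}$.
> 2. Each agent repeats $u_i\leftarrow u_i-\beta V_{f_i}(u_i)$ a total of $\tau$ times.
> 3. The server sets $w^{(k+1)}\leftarrow\frac1N\sum_iu_i$.

For $\tau=1$ this is $w^{(k+1)}=w^{(k)}-\beta V(w^{(k)})$.

## 3 Convergence Analysis

A *local query* to a smooth function returns its value and all its derivatives at one point. Derivatives are measured in operator norm.

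### 3.1 Assumptions

**Assumption 1.** Each loss is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$, where $0<\mu<L$.

This replaces the bounded-gradient setting of [1]. The losses in our negative results are in addition $C^\infty$ with Lipschitz Hessians.

**Assumption 2.** The response $p$ is positive at some point of $(\mu,L)$.

This only excludes rules that fail on every quadratic loss in the class.

### 3.2 Several Useful Lemmas

The first lemma relates configurations to nonlinear losses and shows that the margin is computable.

**Lemma 1.**

1. If $f$ satisfies Assumption 1, then for all $w,w'$ there is a configuration with $V_f(w)-V_f(w')=A(\mathbf H)(w-w')$.
2. The margin is the minimum of $\sum_lc_l\langle v_0,g_l\rangle$ over vectors satisfying
$$\|v_0\|=1,\qquad v_l=v_0-\sum_{j<l}h_{lj}g_j,\qquad\|g_l-\lambda v_l\|\le\Delta\|v_l\|.$$
This is a semidefinite program of size $\nu+2$.
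3. Let $\mathbb D=\{\zeta\in\mathbb C:|\zeta-\lambda|\le\Delta\}$. Then $m\le\min_{\mathbb D}\operatorname{Re}p$.

*Proof.* See Appendix A.

With a negative margin, agents can cancel the restoring force in one direction and keep it in all others. Let $e$ be the first basis vector of $\mathbb R^\ell$, and let $S=\operatorname{diag}(1,-1,\dots,-1)$.

**Definition 2.** Let $N$ be even. A *critical family for $N$ agents* consists of a number $\lambda_0\in(\mu,L)$ and configurations $\mathbf H^1(s),\dots,\mathbf H^N(s)$ on some $\mathbb R^\ell$. The configurations are smooth in $s\in[0,1]$, have spectra in $(\mu,L)$, and satisfy the following conditions.

- **(C1)** We have $p_0:=p(\lambda_0)>0$, the numbers $q_l(\lambda_0)$ are distinct, and $H^i_l(0)=\lambda_0I$.
- **(C2)** Agents come in mirror pairs: $H_l^{2j}(s)=SH_l^{2j-1}(s)S$. Consequently $\frac1N\sum_iA(\mathbf H^i(s))=\operatorname{diag}(a(s),B(s))$ with $a(s)$ scalar.
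- **(C3)** We have $a(s)>0$ for $s<1$, $a(1)=0$, and $B(s)+B(s)^{\mathsf T}\succ0$ for all $s$.
- **(C4)** The vectors $e$ and $J_\nu(\mathbf H^1(1))e$ are linearly independent.

**Lemma 2.** If Assumption 2 holds and $m<0$, there is a critical family for four agents.

*Proof.* See Appendix B.

The next lemma uses heterogeneity in one extra coordinate as a clock. It lets each agent behave as if its loss changed at every step.

**Lemma 3.** Let $N$ be even and let $\lambda_0$ be as in (C1). Let $\phi_{il}(z)=\frac{\lambda_0}2\|z\|^2+\psi_{il}(z)$ be smooth functions whose Hessians have spectra in $[\mu+s_0,L-s_0]$, where $s_0>0$. Suppose the derivatives of $\psi_{il}$ of orders $0$ to $3$ are bounded by $K'$. Let $W(z)$ be the average direction obtained when agent $i$ evaluates its $l$-th gradient on $\phi_{il}$.

Then there are smooth losses $f_i(t,z)$, with $t\in\mathbb R$, that satisfy Assumption 1 and whose field $V=(V_t,V_z)$ obeys

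$$V(t,z)=(p_0t,W(z))\ \text{ for }|t|\le t_0,\qquad tV_t\ge\tfrac12p_0t^2,\qquad\|V(w)-p_0w\|\le C. \tag{6}$$

The last two bounds hold everywhere. The losses have $C$-Lipschitz Hessians and minimizers of norm at most $C$. The constants $t_0,C>0$ do not depend on the dimension.

*Proof.* See Appendix C.

Let $\mathcal X_n(K)$ be the set of smooth fields $X:\mathbb R^n\to\mathbb R^n$ such that $X(x)=x$ for $\|x\|\ge3$ and the derivatives of $X-\mathrm{id}$ of orders $0$ to $3$ are bounded by $K$. Every smooth field on the closed unit ball extends to a member of $\mathcal X_n(K)$ for some $K$.

**Lemma 4.** There are universal constants $K,r,c>0$ with the following property. For all large $n$ there is a random $X\in\mathcal X_n(K)$ such that any algorithm making at most $e^{cn}$ local queries finds a point with $\|X(x)\|<r$ with probability at most $e^{-cn}$.

*Proof.* See Appendix D.

### 3.3 Convergence Result

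**Theorem 1 (Dichotomy).** Fix $\mu,L$ and a rule satisfying Assumption 2.

**(a) Convergence.** Suppose $m>0$ and $\beta\le m/M^2$. For every federation satisfying Assumption 1 and every $\tau$, a round of Algorithm 1 is a contraction with factor $(1-\beta m)^{\tau/2}$. For $\tau=1$, the limit is the unique rest point, and $\|V(w^{(k)})\|\le(1-\beta m)^{k/2}\|V(w^{(0)})\|$.

Now suppose $m<0$. Each statement below holds with four smooth losses satisfying Assumption 1. Their Hessian Lipschitz constants and the norms of their minimizers are bounded independently of the dimension.

**(b) Arbitrary dynamics.** There is an integer $\ell$ such that for every $K$ there are $\eta,c>0$ with the following property. For every $n$ and $X\in\mathcal X_n(K)$, there is a federation on $\mathbb R^{1+\ell n}$ and a subspace $E\cong\mathbb R^n$ such that:

- $V(E)\subseteq E$, and $V=\eta X$ on the ball of radius $3$ in $E$;
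- every solution of $\dot w=-V(w)$ approaches $E$ exponentially fast and has all its limit points in that ball;
- if $x$ is the projection of $w$ onto $E$, then
$$\|V(w)\|\ge c\,\big(\|w-x\|+\|X(x)\|\big). \tag{7}$$

**(c) Non-convergence.** There are a federation and a constant $c>0$ such that, whenever $\beta\tau\le c$, Algorithm 1 fails to converge from Lebesgue-almost every initial model.

**(d) Intractability.** There are $\epsilon,c>0$ such that the following holds for all large $d$. For every randomized algorithm making at most $e^{cd}$ local queries to the losses, there is a federation on $\mathbb R^d$ on which it finds a point with $\|V(w)\|\le\epsilon$ with probability at most $e^{-cd}$.

If the rule has a critical family for two agents, then two losses suffice in (b)–(d).

*Proof.* See Appendix E.

**Remark 2.** Part (d) allows unrestricted computation and communication. It therefore covers server momentum, adaptive stepsizes, extragradient steps and Newton steps.

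**Remark 3.** Replacing each $f_i$ by $s^2f_i(\cdot/s)$ preserves $\mu$ and $L$ and rescales the dynamics. Thus, in (c), either the Hessian Lipschitz constant or the distance between the agents' minimizers can be made arbitrarily small. Scaling does not make both small at once.

## 4 First-Order Approximations

From here on, $0<\alpha<1/L$ and $\theta_0,\theta_1$ are given by (3).

### 4.1 First-Order (FO) Approximation

For FO, the sign of the margin has a closed form.

**Theorem 2 (Exact threshold).** Let $\Theta=\theta_0+\nu\theta_1$.

1. If $\Theta<\pi/2$, then $m\ge\mu(1-\alpha L)^\nu\cos\Theta>0$ and $M\le L$. Hence Theorem 1(a) applies.
2. If $\Theta>\pi/2$, then $m<0$, and Theorem 1(b)–(d) hold with two agents and $\ell=2$.

*Proof.* See Appendix F.

Since $\pi/2-\theta_0=2\arctan\sqrt{\mu/L}$, the critical number of fine-tuning steps is

$$\nu^*=\frac{2\arctan\sqrt{\mu/L}}{\theta_1}. \tag{8}$$

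**Remark 4.** On the hard instances of Theorem 2, gradient descent on the exact objective (1) reaches $\|\nabla F\|\le\epsilon$ in $O(\epsilon^{-2})$ rounds in every dimension (Appendix F). Finding an approximate zero of the FO direction is therefore exponentially harder than finding one of the gradient it approximates.

The dynamics in Theorem 1(b) are bounded and rely on heterogeneity. Longer horizons allow a failure that needs no heterogeneity.

**Theorem 3 (Boundedness and divergence).** Consider Algorithm 1 with the FO rule.

1. Suppose $\nu\theta_1\le\pi/2$ and $\beta\le1/L$. Under Assumption 1, the iterates are bounded for every $\tau$. If the agents share a minimizer, the iterates converge to it linearly.
2. Suppose $\nu\sin\theta_1\ge52$, which holds whenever $\alpha\nu(L-\mu)\ge104$. For every $\varrho>0$ there is a smooth loss $f$ on $\mathbb R^2$, satisfying Assumption 1, with Lipschitz Hessian and minimizer $0$, such that
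$$\langle V_f(w),w\rangle\le-\tfrac14\|V_f(w)\|\,\|w\|\qquad\text{for all }\|w\|\ge\varrho.$$
If all agents have this loss, then $\|w^{(k)}\|$ and $F(w^{(k)})$ tend to infinity at a geometric rate, for every $\beta>0$, every $\tau$ and every $\|w^{(0)}\|\ge\varrho$.

*Proof.* See Appendix G.

### 4.2 A Stabilized First-Order Approximation

Rules with the same response agree on quadratic losses but can have different margins. The next result finds the best one.

**Theorem 4 (Best margin for a given response).** Let $p$ be a real polynomial of degree $n\ge2$ with $p(0)=0$. The supremum of the margins of all rules with response $p$ equals $\min_{\mathbb D}\operatorname{Re}p$. Algorithm 2 comes arbitrarily close to this value with $n$ gradient evaluations.

To set up the algorithm, choose $m'<\min_{\mathbb D}\operatorname{Re}p$. By the Fejér–Riesz theorem there is a real polynomial $Q(\omega)=\sum_{j=0}^nb_j\omega^j$, with $b_n>0$ and all zeros inside the unit disk, such that

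$$\operatorname{Re}p(\lambda-\Delta\omega)-m'=|Q(\omega)|^2\qquad(|\omega|=1). \tag{9}$$

Put $\kappa_j=\sum_{i\ge j}b_i(\lambda/\Delta)^{i-j}$. These numbers are nonzero for all $m'$ outside a discrete set. They depend only on $p,\mu,L,m'$ and are computed once.

> **Algorithm 2: Stabilized First-Order Direction**
>
> **Input:** model $w$ and loss $f$.
> 1. Set $x_n\leftarrow b_nw$.
> 2. For $j=n,\dots,1$, set $x_{j-1}\leftarrow b_{j-1}w+\big(\lambda x_j-\kappa_j\nabla f(x_j/\kappa_j)\big)/\Delta$.
> 3. Return $V_f(w)=m'w+\sum_{j=0}^nb_j(2x_j-b_jw)$.

The sum can be accumulated inside the loop, so only a constant number of vectors is stored.

**Corollary 1.**

1. If $\nu\theta_1<\pi/2$, there is a rule with positive margin that uses $\nu+1$ gradients and equals FO on all quadratic losses. If $\nu\theta_1\ge\pi$, every rule that equals FO on quadratic losses has negative margin.
2. The same holds for the exact meta-gradient in place of FO, with $2\nu$ in place of $\nu$.
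3. Suppose a rule of any length has response within a factor $C\ge1$ of $h(1-\alpha h)^{2\nu}$ at the two points $h=\lambda$ and $h=\lambda+\Delta/2$. If $\alpha\nu\Delta>\log(9C^2/2)$, its margin is negative.

*Proof of Theorem 4 and Corollary 1.* See Appendix H.

By part 3, at long horizons every rule that even roughly imitates the meta-gradient on quadratics is subject to Theorem 1(b)–(d).

## 5 Examples

**A numerical instance.** Let $L/\mu=100$ and $\alpha L=0.1$. Then $\theta_1\approx0.0522$ and $\nu^*\approx3.82$. With a small enough $\beta$, FO converges on every federation for $\nu\le3$. It is intractable in the worst case for $\nu\ge4$. Its stabilized version converges on every federation for all $\nu\le30$.

**FedAvg and Reptile.** Take $h_{lj}=\alpha$ and weights $c_0\ge\dots\ge c_\nu>0$. Put $c_{\nu+1}=0$ and $J_{\nu+1}=(I-\alpha H_\nu)J_\nu$. Summation by parts gives

$$A(\mathbf H)=\alpha^{-1}\sum_{l=0}^\nu(c_l-c_{l+1})(I-J_{l+1}).$$

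Since $\|J_{l+1}\|\le1-\alpha\mu$, we get $m\ge c_0\mu$ for every $\nu$. This recovers the known stability of these methods.

**FedAvg with client momentum.** Let each agent run $w_{l+1}=w_l-\alpha\nabla f(w_l)+\gamma(w_l-w_{l-1})$, with $w_{-1}=w_0$ and $0<\gamma<1$, and report $w_0-w_{\nu+1}$. Then $p=1-q_{\nu+1}$ and $q_{\nu+1}(\lambda)\to0$, so Assumption 2 holds for large $\nu$.

The recursion for $q_l(\zeta)$ has a characteristic root of modulus greater than one exactly when $\alpha\zeta$ lies outside the ellipse with center $1+\gamma$, horizontal semi-axis $1+\gamma$ and vertical semi-axis $1-\gamma$. That root has a nonzero coefficient in $q_l(\zeta)$, because the other root equals $1$ only if $\zeta=0$.

Suppose $\alpha\mathbb D$ is not contained in this ellipse. Then $|p(\zeta)|\to\infty$ at an interior point of $\mathbb D$, while $p(\lambda)\to1$. By the Borel–Carathéodory inequality, $\operatorname{Re}p$ takes negative values on $\mathbb D$ for all large $\nu$. Lemma 1 gives $m<0$.

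The ellipse has radius of curvature $(1-\gamma)^2/(1+\gamma)$ at the origin. Thus Theorem 1(b)–(d) apply if $\alpha L>2(1-\gamma)^2/(1+\gamma)$, $L/\mu$ is large enough, and then $\nu$ is large enough. For $\gamma=0.9$, the stepsize condition holds once $\alpha L\ge0.011$.

## 6 Conclusion

On strongly convex losses, the sign of one semidefinite program separates first-order rules that always converge from rules with arbitrary dynamics and intractable rest points. For FO meta FL, the boundary is $\theta_0+\nu\theta_1=\pi/2$. A redesigned rule removes $\theta_0$ from this condition, but no convergent rule of the form (4) imitates meta learning at long horizons.

These results are worst-case and do not say how often the failures occur on real data. We have not settled the boundary case $m=0$ or the exact onset of divergence between the two conditions of Theorem 3. Hessian-free schemes based on paired finite differences lie outside the sequential rules considered here.

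## Appendix A. Proof of Lemma 1

Run (4) from $w$ and from $w'$. Let $H_l$ be the average of $\nabla^2f$ over the segment between $w_l$ and $w_l'$. Then $\nabla f(w_l)-\nabla f(w'_l)=H_l(w_l-w'_l)$. Induction gives $w_l-w'_l=J_l(w-w')$, which proves part 1.

Every configuration and unit vector $v_0$ give a feasible point in part 2, namely $v_l=J_lv_0$ and $g_l=H_lv_l$. Conversely, suppose $\|g-\lambda v\|=s\|v\|$ with $0\le s\le\Delta$. There is a symmetric orthogonal matrix $O$ with $sOv=g-\lambda v$. Then $H=\lambda I+sO$ has spectrum in $[\mu,L]$ and maps $v$ to $g$. The objective and the squared constraints are linear in the Gram matrix of $(v_0,g_0,\dots,g_\nu)$. This proves part 2.

For part 3, identify $\mathbb R^2$ with $\mathbb C$. Take $v_0=1$ and $g_l=\zeta v_l$ with $\zeta\in\mathbb D$. This point is feasible and has objective value $\operatorname{Re}p(\zeta)$. ∎

## Appendix B. Proof of Lemma 2

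The polynomials $q_l$ have distinct degrees, so Assumption 2 gives $\lambda_0$ as in (C1). Let $\mathbf H^0$ be the configuration with all entries $\lambda_0I$.

**A segment of configurations.** Since $m<0$, there is a configuration with spectra in $(\mu,L)$ for which the symmetric part of $A$ has a negative eigenvalue. By padding, we may assume its size is $k\ge2$.

Follow the segment from $\mathbf H^0$ to this configuration. Stop when the smallest eigenvalue of the symmetric part first equals $-\delta$, for a small $\delta\in(0,p_0/4)$. Rotate coordinates so that $e$ is a corresponding eigenvector. The shortened segment has two properties:

- the symmetric part of $A$ exceeds $-\frac{p_0}2I$ along it;
- $a:=\langle e,Ae\rangle$ is negative at its endpoint.

Both persist under small changes of the endpoint.

**Genericity.** Regard $a$ and the components of $v_l:=J_le$ as polynomials in the entries of the symmetric matrices $H_0,\dots,H_\nu$. We claim that $a$ and $(v_\nu)_2$ are coprime. We have

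$$a=c_\nu\langle e,H_\nu v_\nu\rangle+(\text{terms free of }H_\nu),\qquad v_l=-h_{l,l-1}H_{l-1}v_{l-1}+(\text{terms free of }H_{l-1}).$$

Since $(v_{l-1})_1$ has constant term $1$, every component of $v_l$ is a nonzero polynomial for $l\ge1$.

Let $g$ divide both $a$ and $(v_\nu)_2$. Then $g$ is free of $H_\nu$. It therefore divides the coefficient of each $(H_\nu)_{1j}$ in $a$, and hence every component of $v_\nu$.

Suppose $g$ divides every component of $v_l$, with $l\ge1$. The variable $(H_{l-1})_{jj}$ can occur only in the $j$-th component. Since $k\ge2$, $g$ is free of this variable, and so divides its coefficient $-h_{l,l-1}(v_{l-1})_j$. Descending to $v_0=e$ shows that $g$ is constant.

The common real zero set $Z$ of two coprime polynomials has codimension at least two, and $\mathbf H^0\notin Z$. The lines joining $\mathbf H^0$ to $Z$ thus cover a null set. Perturb the endpoint so that the segment avoids $Z$. Stop at the first zero of $a$, and parametrize the result as $\mathbf H(s)$ for $0\le s\le1$. At $s=1$ we have $(v_\nu)_2\ne0$.

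**Four agents.** Use coordinates $(x,y,y')\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{k-1}$. Agent 1 uses $\mathbf H(s)$ on $(x,y)$ and $\lambda_0I$ on $y'$. Agent 3 uses $\mathbf H(s)$ on $(x,y')$ and $\lambda_0I$ on $y$. Agents 2 and 4 are their mirror images.

The matrix $B(s)$ then has two diagonal blocks equal to $\frac12(A_{yy}(s)+p_0I)$, where $A_{yy}$ is the lower right block of $A$. Its symmetric part exceeds $\frac{p_0}4I$. Conditions (C1)–(C4) follow. ∎

## Appendix C. Proof of Lemma 3

Write $q_l=q_l(\lambda_0)$, and let $\delta>0$ be the smallest gap between these numbers. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\delta/4,\delta/4]$ and is supported in $(-\delta/2,\delta/2)$. For $\sigma_i=(-1)^i$ and a large $R$, define

$$f_i(t,z)=\frac{\lambda_0}2\big((t-\sigma_iR)^2+\|z\|^2\big)+\sum_{l=0}^\nu\chi\Big(1-\frac{\sigma_it}R-q_l\Big)\psi_{il}(z). \tag{10}$$

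At most one summand is active at any point. Up to an error $O(1/R)$, the Hessian is block diagonal. Its $t$-block is $\lambda_0$, and its $z$-block is a convex combination of $\lambda_0I$ and $\nabla^2\phi_{il}$. Assumption 1 therefore holds for large $R$. The sum in (10) has bounded derivatives up to order three, which gives the bounds on the Hessian Lipschitz constant and the minimizers.

Suppose the rule starts at $|t|\le t_0:=R\delta/(8\max_l|q_l|)$. Let $t^{(l)}$ be the clock coordinate of the $l$-th query. We claim that

$$1-\sigma_it^{(l)}/R=q_l(1-\sigma_it/R).$$

If this holds at step $l$, the left side is within $\delta/8$ of $q_l$. Near that query, only the $l$-th cutoff is active, and it is identically $1$. The $t$-derivative is then that of the quadratic, so the claim passes to the next step. The $z$-gradient at step $l$ is $\nabla\phi_{il}$. The $t$-component of agent $i$'s direction is $p_0(t-\sigma_iR)$, and averaging proves the first part of (6).

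At arbitrary points, $\nabla f_i$ differs from the gradient of the quadratic by $O(1)$, and by $O(1/R)$ in the $t$-component. The recursion (4) is linear for the quadratic and acts on each coordinate separately. Hence $V(w)-p_0w=O(1)$ and $V_t=p_0t+O(1/R)$. For large $R$, this gives $tV_t\ge p_0t^2/2$ also when $|t|>t_0$. ∎

## Appendix D. Proof of Lemma 4

**A long smooth curve.** Let $u_1,\dots,u_T$ be unit vectors with $|\langle u_j,u_{j'}\rangle|\le\delta_0$ for $j\ne j'$, where $\delta_0$ is a small universal constant. Put $u_j=u_1$ for $j\le1$.

Let $\varphi(t)=\exp(-1/(4-t^2))$ on $(-2,2)$, and $\varphi=0$ elsewhere. Fix a smooth nondecreasing function $\rho$ with $\rho(t)=t+1$ for $t\le0$, $\rho'>0$ for $t\le1$, and $\rho=2$ for $t\ge2$. Define

$$\Gamma(t)=\sum_j\varphi(t-j)u_j,\qquad\gamma(t)=\rho(t)\frac{\Gamma(t)}{\|\Gamma(t)\|},\qquad-4\le t\le T-1.$$

For $t\le0$ we have $\gamma(t)=(t+1)u_1$. For $t\ge0$ we have $\|\gamma\|\ge1$ and $\langle\gamma,\gamma'\rangle\ge0$. Each derivative of $\gamma$ has a universal bound. We claim that, for a universal $c_1>0$,

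$$\|\gamma(t)-\gamma(t')\|\ge c_1\min(1,|t-t'|),\qquad\langle\gamma(t),u_{\lceil t\rceil}\rangle\ge2c_1\quad(t\ge1). \tag{11}$$

The second bound is immediate for small $\delta_0$. For the first, suppose initially that the vectors are orthonormal. For $t>0$, the largest index present in $\Gamma(t)$ determines $\lceil t\rceil$. The ratio of its coefficient to the preceding one has positive derivative, because $(\log\varphi)''<0$. Together with $\rho'>0$ for $t\le1$, this shows that $\gamma$ is an injective immersion. Distant parts of the curve involve disjoint sets of vectors, and beyond its initial part the curve is periodic up to a shift of indices. Compactness gives the bound.

In general, the pieces of the curve near $t$ and $t'$ involve a bounded number of the $u_j$. They are therefore within $O(\delta_0)$, in $C^1$, of an isometric copy of the orthonormal case. This proves (11).

**The field.** Choose a small universal $r\le\min(0.1,c_1/4)$. Consider the tube of points

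$$x=\gamma(t)+\xi,\qquad\xi\perp\gamma'(t),\quad\|\xi\|<4r,\quad-4<t<T-1.$$

This representation is unique. Indeed, (11) forces two candidate parameters to be $O(r)$ apart. Between them, the derivative of $t\mapsto\langle x-\gamma(t),\gamma'(t)\rangle$ is at most $-c_1^2/2$. By the implicit function theorem, $t$ and $\xi$ are smooth functions of $x$ with derivative bounds independent of $n$ and $T$.

Let $\mathbf t=\gamma'/\|\gamma'\|$. Choose smooth cutoffs of fixed shapes as follows:

- $\sigma=1$ for $\|\xi\|\le r$, and $\sigma=-1$ for $\|\xi\|\ge2r$;
- $\chi_1=1$ for $\|\xi\|\le2r$, and $\chi_1=0$ for $\|\xi\|\ge3r$;
- $\chi_2=1$ for $-2\le t\le T-3$, and $\chi_2=0$ outside $(-3,T-2)$.

With $\chi=\chi_1\chi_2\in[0,1]$, define

$$X^{(T)}(x)=(1-\chi)\gamma(t)-\chi\sigma\mathbf t+\xi$$

in the tube, and $X^{(T)}(x)=x$ elsewhere. This field lies in $\mathcal X_n(K)$ for a universal $K$.

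We check that $\|X^{(T)}(x)\|\ge r$ unless $x$ is in the tube with $t>T-3$.

- Outside the tube, $\|x\|\ge r$, since the curve passes through the origin.
- If $t\le0$, the component normal to $\mathbf t$ is $\xi$. When $\|\xi\|<r$, the tangential component is $(1-\chi_2)(t+1)-\chi_2\le-1$.
- If $0\le t\le T-3$ and $\|\xi\|\le2r$, the field is $\xi-\sigma\mathbf t$. Either $\|\xi\|\ge r$ or $\sigma=1$.
- If $0\le t\le T-3$ and $\|\xi\|\ge2r$, the field is $(1-\chi)\gamma+\chi\mathbf t+\xi$. Its norm is at least $1/\sqrt2-4r\ge r$, because $\|\gamma\|\ge1$ and $\langle\gamma,\mathbf t\rangle\ge0$.

**Queries.** Consider an algorithm making $Q$ queries, and count its output as query $Q+1$. Let $T=5(Q+1)$, and draw the $u_j$ independently and uniformly from the sphere. If the first $k$ vectors violate the inner-product condition, set $X^{(k)}=\mathrm{id}$.

When all $T$ vectors satisfy the condition, (11) shows that $X^{(k)}$ and $X^{(T)}$ agree near $x$ unless

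$$\|x\|\le3\quad\text{and}\quad\langle x,u_j\rangle\ge c_1\ \text{ for some }j\ge k-3. \tag{12}$$

A successful output must satisfy (12) with $k=T$.

Run the algorithm against an oracle that answers query $q$ using $X^{(5q)}$. Query $q$ is then independent of $u_j$ for $j>5q-5$. By the spherical cap bound, it satisfies (12) with $k=5q$ with probability at most $Te^{-nc_1^2/18}$. The inner-product condition fails with probability at most $T^2e^{-n\delta_0^2/2}$.

If none of these events occurs, the simulated run equals the run on $X^{(T)}$, and its output fails. A union bound proves the lemma with $Q=\lfloor e^{cn}\rfloor$ and $c$ small. ∎

## Appendix E. Proof of Theorem 1

### Part (a)

For every configuration,

$$\|(I-\beta A)v\|^2\le(1-2\beta m+\beta^2M^2)\|v\|^2\le(1-\beta m)\|v\|^2.$$

By Lemma 1, each local update is a contraction with factor $(1-\beta m)^{1/2}$. Composing $\tau$ updates and averaging gives the first claim. The second follows from $\beta V(w^{(k)})=w^{(k)}-w^{(k+1)}$ when $\tau=1$.

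### Part (b)

Take a critical family for $N$ agents; Lemma 2 provides one with $N=4$. Assume $K\ge1$. Choose $b,s_0>0$ such that $\langle B(s)y,y\rangle\ge b\|y\|^2$ and all spectra in the family lie in $[\mu+3s_0,L-3s_0]$. In Steps 1 to 3, $C_0\ge1$ and the implicit constants depend only on the rule and the family.

Work on $\mathbb R^\ell\otimes\mathbb R^n$, with matrices acting on the first factor. Write $z=(x,y)$, where $x\in\mathbb R^n$ is the component along $e$. For $u\in\mathbb R^\ell$, let $z[u]=\sum_ju_jz_j\in\mathbb R^n$.

Let $0<\eta<\min(b,p_0)$ be small, and let $s_1$ be the first $s$ with $a(s)=\eta$. Then $s_1\to1$ as $\eta\to0$. The average matrix $\bar A(s)=\operatorname{diag}(a(s),B(s))$ satisfies

$$\langle\bar A(s)z,z\rangle\ge\eta\|z\|^2\qquad(0\le s\le s_1). \tag{13}$$

**Step 1: slowly varying quadratics.** Fix a smooth $\varsigma_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $R_1$ and $\varepsilon\le1$ chosen below, put

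$$\varsigma(z)=s_1\varsigma_0\big(\varepsilon\log(\|z\|/R_1)\big),\qquad\phi^0_{il}(z)=\tfrac12\langle z,H^i_l(\varsigma(z))z\rangle.$$

The $j$-th derivative of $\varsigma$ is $O(\varepsilon\|z\|^{-j})$. Hence

$$\nabla\phi^0_{il}(z)=H^i_l(\varsigma(z))z+O(\varepsilon\|z\|),\qquad\nabla^2\phi^0_{il}(z)=H^i_l(\varsigma(z))+O(\varepsilon).$$

Also, $\phi^0_{il}=\frac{\lambda_0}2\|z\|^2$ outside a ball.

Every point $z'$ queried from the start $z$ has $\|z'\|\le C_0\|z\|$. Since $u|\log u|$ is bounded on $(0,C_0]$, it follows that $|\varsigma(z')-\varsigma(z)|\,\|z'\|=O(\varepsilon\|z\|)$. Induction on the step now shows that the average direction is

$$W^0(z)=\bar A(\varsigma(z))z+O(\varepsilon\|z\|). \tag{14}$$

If $\|z\|<R_1/C_0$, it is exactly $(\eta x,B(s_1)y)$.

**Step 2: inserting $X$ at the last step.** Let $v=J_\nu(\mathbf H^1(s_1))e$ and $v^*=v/\|v\|^2$. By (C4) there is a vector $\omega$ with $\langle\omega,v\rangle=0$ and $\langle\omega,e\rangle=1$. We can choose it so that $\omega$ and $v^*$ stay bounded as $\eta\to0$.

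Let $\chi$ be a fixed radial bump on $\mathbb R^n$ that equals $1$ near the origin. Put $Y=X-\mathrm{id}$ and

$$g(z)=\frac{N\eta}{2c_\nu}\,\chi(z[\omega])\,\big\langle z[\omega],Y(z[v^*])\big\rangle. \tag{15}$$

The derivatives of $g$ of orders $0$ to $3$ are $O(\eta K)$. Add $g$ to $\phi^0_{1\nu}$ and $g\circ S$ to $\phi^0_{2\nu}$. Call the resulting step losses $\phi_{il}$.

Only the last gradient changes, so the query points stay the same. Thus $W=W^0+U$, where $\|U\|\le C_0\eta K$ everywhere and $U$ is $C_0\eta K$-Lipschitz on $\|z\|<R_1/C_0$.

From a start $(x,0)$ in this ball, agent 1's last query is $v\otimes x$. There $z[\omega]=0$ and $z[v^*]=x$, so $\nabla g=\frac{N\eta}{2c_\nu}\,\omega\otimes Y(x)$. Agent 2 contributes the mirror image. Since $\omega+S\omega=2e$, we obtain

$$W(x,0)=(\eta X(x),0). \tag{16}$$

**Step 3: choice of constants.** Choose $\eta$ so small that $C_0\eta K\le\min(b/2,s_0)$. Set $R_0=4C_0K$ and $R_1=2C_0R_0$. Then choose $\varepsilon$ so that the error in (14) is at most $\eta\|z\|/4$ and the Hessian error in Step 1 is at most $s_0$.

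The Hessians of the $\phi_{il}$ have spectra in $[\mu+s_0,L-s_0]$. From (13), (14) and (16),

$$\langle W(z),z\rangle\ge\tfrac\eta2\|z\|^2\qquad(\|z\|\ge R_0), \tag{17}$$

$$\langle W_y(z),y\rangle\ge\tfrac b2\|y\|^2,\qquad\|W_x(z)-\eta X(x)\|\le\tfrac b2\|y\|\qquad(\|z\|\le R_0). \tag{18}$$

**Step 4: actual losses.** Apply Lemma 3 to the $\phi_{il}$, and let $E=\{t=0,\ y=0\}$. The mirror pairing gives $W(Sz)=SW(z)$, so $V(E)\subseteq E$. Since $R_0\ge3$, (16) proves the first assertion.

Along $\dot w=-V(w)$, the coordinate $t$ decays exponentially by (6). After a finite time, therefore, $\dot z=-W(z)$. By (17), $z$ enters the ball of radius $R_0$ and stays there. By (18), $y$ then decays exponentially and $\dot x=-\eta X(x)+o(1)$. Since $X(x)=x$ for $\|x\|\ge3$, we get $\limsup\|x\|\le3$. This proves the second assertion.

For (7), consider three regions.

- If $|t|\le t_0$ and $\|z\|\le R_0$, then (6) and (18) bound each of $|t|$, $\|y\|$ and $\|X(x)\|$ by a constant times $\|V\|$.
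- If $|t|\le t_0$ and $\|z\|\ge R_0$, then (6) and (17) give $\|V\|\ge c(1+\|w\|)$.
- If $|t|>t_0$, then $\|V\|\ge\max(p_0t_0/2,\ p_0\|w\|-C)\ge c(1+\|w\|)$.

Since $\|X(x)\|\le\|x\|+K$, inequality (7) follows. No constant depends on $n$.

### Part (c)

Take $n=2$ and $X(x)=\varphi_1(\|x\|)x+\varphi_2(\|x\|)x^\perp$, where $x^\perp$ is $x$ rotated by a right angle. Let $\varphi_1$ be smooth, equal to $-1$ near $0$, equal to $1$ on $[2,\infty)$, and zero only at $1$. Let $\varphi_2$ be a bump that equals $1$ at $1$ and is supported near that point.

Then $\|X(x)\|\ge c\|x\|$ and $DX(0)=-I$. The unit circle is an attracting periodic orbit of $\dot x=-X(x)$. By part (b), $V(0)=0$ and $\|V(w)\|\ge c\|w\|$. In particular, $DV(0)$ is invertible, and it has the eigenvalue $-\eta$.

Let $\mathcal T$ be the map of one round and let $\delta=\beta\tau$. Each $V_{f_i}$ is smooth and $M$-Lipschitz. For small $\delta$, uniformly in $\tau$,

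$$\mathcal T(w)=w-\delta V(w)+O(\delta^2)(1+\|w\|),\qquad\|D\mathcal T-I\|=O(\delta).$$

On the unit ball we also have $D\mathcal T=I-\delta\,DV+O(\delta^2)$. Every fixed point therefore has norm $O(\delta)$, and at such a point $D\mathcal T=I-\delta(DV(0)+O(\delta))$. For small $\delta$, this matrix has an eigenvalue of modulus greater than one.

We use the following consequence of the center-stable manifold theorem [23]. For a $C^1$ map with everywhere invertible derivative, the set of initial points whose orbits converge to a fixed point having such an eigenvalue has measure zero. Every convergent orbit tends to a fixed point, so part (c) follows.

### Part (d)

Apply part (b) to the random field of Lemma 4, with $n=\lfloor(d-1)/\ell\rfloor$. Give each remaining coordinate $u$ the loss $\frac{\lambda_0}2u^2$.

The losses depend on $X$ only through (15). Thus a local query to a loss can be answered with one local query to $X$. By (7), a point with $\|V(w)\|\le cr/2$ yields a point with $\|X(x)\|<r$. Lemma 4 bounds the success probability averaged over $X$, and hence the success probability for some fixed $X$. ∎

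## Appendix F. Proof of Theorem 2

For FO, $A(\mathbf H)=H_\nu(I-\alpha H_{\nu-1})\cdots(I-\alpha H_0)$.

**Below the threshold.** Let $P$ be symmetric with spectrum in $[c-s,c+s]$, where $0\le s<c$. Then $\|Pv-cv\|\le s\|v\|$, so the angle between $v$ and $Pv$ is at most $\arcsin(s/c)$.

Thus $H_\nu$ turns a vector by at most $\theta_0$, and each other factor turns it by at most $\theta_1$. The angle between $v$ and $Av$ is at most $\Theta$. Together with $\mu(1-\alpha L)^\nu\|v\|\le\|Av\|\le L\|v\|$, this proves part 1.

**Above the threshold.** Let $R(\theta)$ be planar rotation by $\theta$, and define

$$U(u)=\begin{pmatrix}1&u\\0&1\end{pmatrix},\qquad P(\theta)=\begin{pmatrix}\cos^2\theta&\sin\theta\cos\theta\\ \sin\theta\cos\theta&1+\sin^2\theta\end{pmatrix}.$$

The matrix $P(\theta)$ has eigenvalues $1\pm\sin\theta$. Direct multiplication gives $P(\theta)=\cos\theta\,R(\theta)U(2\tan\theta)$.

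For $s\in[0,1]$ and $j\in\{0,1\}$, put $\vartheta_j=\arcsin(s\sin\theta_j)$. Define $\mathbf H(s)$ by

$$I-\alpha H_l=(1-\alpha\lambda)R(l\vartheta_1)P(\vartheta_1)R(-l\vartheta_1)\quad(l<\nu),$$

$$H_\nu=\lambda R(\nu\vartheta_1)P(\vartheta_0)R(-\nu\vartheta_1).$$

Each $H_l$ has eigenvalues $\lambda\pm s\Delta$. By induction, $J_l$ is a positive multiple of $R(l\vartheta_1)U(2l\tan\vartheta_1)$. Hence $A$ is a positive multiple of $R(\Theta_s)U(u_s)$, where

$$\Theta_s=\vartheta_0+\nu\vartheta_1,\qquad u_s=2\tan\vartheta_0+2\nu\tan\vartheta_1.$$

Up to this multiple, the diagonal entries of $A$ are $\cos\Theta_s$ and $\cos\Theta_s+u_s\sin\Theta_s$.

If $\Theta>\pi/2$, there is $s_*\in(0,1)$ with $\Theta_{s_*}=\pi/2$. The first diagonal entry is positive before $s_*$, zero at $s_*$, and negative just after it. In particular, $m<0$. The second entry is positive on $[0,s_*]$. At $s_*$, the angle between $e$ and $J_\nu e$ is $\nu\vartheta_1\in(0,\pi/2)$.

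Take $\lambda_0=\lambda$. Then $p(\lambda)>0$, and the numbers $q_l(\lambda)=(1-\alpha\lambda)^l$ are distinct. After rescaling $[0,s_*]$ to $[0,1]$, the path $\mathbf H(s)$ and its mirror image form a critical family for two agents. Theorem 1 proves part 2. ∎

**Justification of Remark 4.** When $\ell=2$, the vectors $\omega$ and $v^*$ form a basis, so (15) has compact support. The losses (10) are then quadratic outside a ball whose radius does not depend on $d$.

In $\nabla^2F$, each third derivative at $w_l^i$ is multiplied by a vector of norm at most $\|\nabla f_i(w^i_\nu)\|\le\|\nabla f_i(w^i_l)\|$. This is bounded wherever that third derivative is nonzero. All other factors are bounded, so $F$ has a Lipschitz gradient with a constant independent of $d$. The gap $F(0)-\inf F$ is bounded in the same way. The usual descent inequality gives the stated rate.

## Appendix G. Proof of Theorem 3

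### Part 1

Fix an agent with minimizer $w^*$, and write $g_l=\nabla f(w_l)$. As in Appendix A, $g_{l+1}=(I-\alpha H)g_l$ for some symmetric $H$ with spectrum in $[\mu,L]$. The angle between $g_l$ and $g_\nu$ is therefore at most $\nu\theta_1\le\pi/2$. It follows that

$$\langle g_\nu,w-w^*\rangle=\langle g_\nu,w_\nu-w^*\rangle+\alpha\sum_{l<\nu}\langle g_\nu,g_l\rangle\ge\max\Big(\frac{\|g_\nu\|^2}L,\ \mu\|w_\nu-w^*\|^2\Big).$$

Also, $\|w_\nu-w^*\|\ge(1-\alpha L)^\nu\|w-w^*\|$. For $\beta\le1/L$ we obtain

$$\|w-\beta g_\nu-w^*\|^2\le q^2\|w-w^*\|^2,\qquad q^2:=1-\beta\mu(1-\alpha L)^{2\nu}<1.$$

Hence $\|w^{(k+1)}\|\le q^\tau\|w^{(k)}\|+2\max_i\|w_i^*\|$, which proves boundedness. If the agents share a minimizer, placing the origin there proves linear convergence.

### Part 2

**The loss.** Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\Lambda=-\log(1-\alpha\lambda),\qquad\delta=\frac{\sin\theta_1}{64},\qquad b=\frac{8\pi}{\nu\Lambda}.$$

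Since $\sin\theta_1\le\min\big(1,\frac{\alpha\lambda}{1-\alpha\lambda}\big)\le2\Lambda$, we have $\delta\le\min(1/64,\Lambda/32)$. The hypothesis gives $b\Lambda=8\pi/\nu<31\delta$, so $b<1$. Define

$$f(w)=\frac\lambda2|w|^2+\frac\Delta{128}|w|^2\sin\psi,\qquad\psi=8\arg w+b\log|w|. \tag{19}$$

Locally, $|w|^2e^{i\psi}=w^a\bar w^{a'}$ with $a=5+ib/2$ and $a'=-3+ib/2$. Its second derivative in any unit direction has modulus at most

$$|a(a-1)|+2|aa'|+|a'(a'-1)|<64.$$

Thus $\|\nabla^2f-\lambda I\|\le\Delta/2$ away from the origin. We smooth $f$ at the origin below.

**One fine-tuning step.** Let $G(\psi)=\sin\psi+\frac12(b+8i)\cos\psi$. Both $|G|$ and $|G'|$ are at most $4.16$. Differentiating (19) gives

$$\nabla f(w)=\Big(\lambda+\frac\Delta{64}G(\psi)\Big)w,\qquad w-\alpha\nabla f(w)=e^{-\Lambda}\big(1-\delta G(\psi)\big)w.$$

Track $\arg w_l$ as a real number by adding the principal argument of $1-\delta G$ at each step. The phase then evolves by $\psi\mapsto\psi+D(\psi)$, where

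$$D(\psi)=-b\Lambda+\operatorname{Im}\big[(8+ib)\log(1-\delta G(\psi))\big].$$

We have $|D'|\le8.07\cdot4.16\,\delta/(1-4.16\delta)<1$, so the phase map is increasing. Moreover,

$$D(\pi)\ge-b\Lambda+8\arctan\frac{4\delta}{1+\delta/2}>0,\qquad D(0)\le-8\arctan(4\delta)+8\delta^2<0.$$

The phase map therefore has a nonempty, $2\pi$-periodic set of fixed points. An increasing map cannot move a point across a fixed point. Hence $|\psi_\nu-\psi_0|\le2\pi$.

**Total rotation.** We have $\big|\log|1-\delta G|\big|\le4.45\delta\le0.14\Lambda$. Consequently

$$0.86\,l\Lambda\le\log\frac{|w_0|}{|w_l|}\le1.14\,l\Lambda. \tag{20}$$

By the definition of $\psi$,

$$\arg w_\nu-\arg w_0=\frac{\psi_\nu-\psi_0}8+\frac b8\log\frac{|w_0|}{|w_\nu|}.$$

This differs from $\pi$ by at most $\pi/4+0.14\pi$. The angle between $\nabla f(w_\nu)$ and $w_\nu$ is at most $\arcsin(4.16/64)<0.066$. So $V_f(w)$ makes an angle less than $1.3$ with $-w$. Since $\cos1.3>1/4$, the claimed inequality holds.

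**Smoothing and divergence.** Let $\varrho_0=\frac12\varrho e^{-1.14\nu\Lambda}$. Multiply the second term of (19) by $\varsigma_0(\varepsilon\log(\varrho_0/|w|))$, with $\varsigma_0$ as in Appendix E. The new loss is quadratic near the origin and has bounded third derivatives. Its Hessian is within $\Delta/2+O(\varepsilon\Delta)$ of $\lambda I$, so Assumption 1 holds for small $\varepsilon$.

By (20), fine-tuning from $|w|\ge\varrho$ never enters the modified region. Also, $|V_f(w)|\ge\mu e^{-1.14\nu\Lambda}|w|$. Therefore

$$|w-\beta V_f(w)|^2\ge\Big(1+\tfrac12\beta\mu e^{-1.14\nu\Lambda}\Big)|w|^2\qquad(|w|\ge\varrho).$$

With identical agents, Algorithm 1 simply iterates this map. Finally, $F(w)\ge\frac\mu2e^{-2.28\nu\Lambda}|w|^2$ in this region, so the meta loss also diverges geometrically. ∎

## Appendix H. Proofs of Theorem 4 and Corollary 1

### Theorem 4

Lemma 1 gives the upper bound on the margin. For the lower bound, write $P(\omega)=p(\lambda-\Delta\omega)$.

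**The coefficients.** The left side of (9) is a strictly positive cosine polynomial of degree exactly $n$. Hence the factor $Q$ exists and $b_0b_n\ne0$. For $|\omega|<1$, its reversal is given by the outer-function formula

$$\omega^nQ(1/\omega)=\exp\Big(\frac1{4\pi}\int_0^{2\pi}\frac{e^{i\varphi}+\omega}{e^{i\varphi}-\omega}\log\big(\operatorname{Re}P(e^{i\varphi})-m'\big)\,d\varphi\Big).$$

Each $\kappa_j$ is therefore real analytic in $m'$. As $m'\to-\infty$, the right side divided by $\sqrt{|m'|}$ tends to $1$, so $\kappa_j/\sqrt{|m'|}\to(\lambda/\Delta)^{n-j}$. Thus the $\kappa_j$ vanish only on a discrete set of values of $m'$. Choose $m'$ outside this set.

**The response.** On the loss $\frac h2\|w\|^2$, put $\omega=(\lambda-h)/\Delta$. Algorithm 2 gives $x_j=\sum_{i\ge j}b_i\omega^{i-j}w$ and returns

$$\Big(m'+\sum_jb_j^2+2\sum_{i>j}b_ib_j\omega^{i-j}\Big)w.$$

On the unit circle, this real polynomial has real part $m'+|Q|^2=\operatorname{Re}P$. It therefore equals $P(\omega)=p(h)$.

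**The algorithm is a rule.** Write each $x_j$ as a linear combination of $w$ and the earlier gradients. The coefficient of $w$ is $\kappa_j$, so the query $x_j/\kappa_j$ has the form (4). For $j<n$, its latest gradient has coefficient $-\kappa_{j+1}/(\Delta\kappa_j)\ne0$. In the output, the coefficient of $w$ is $P(\lambda/\Delta)=p(0)=0$, and that of the last gradient is $-2b_0\kappa_1/\Delta\ne0$.

**The margin.** Run the algorithm from a vector $v$, replacing the successive gradient maps by the matrices of an arbitrary configuration. Since $\|\lambda I-H_l\|\le\Delta$, we have

$$x_n-b_nv=0,\qquad\|x_{j-1}-b_{j-1}v\|\le\|x_j\|\quad(1\le j\le n).$$

Consequently,

$$\langle v,A(\mathbf H)v\rangle=m'\|v\|^2+\sum_{j=0}^n\big(\|x_j\|^2-\|x_j-b_jv\|^2\big)\ge m'\|v\|^2+\|x_0\|^2.$$

The margin is at least $m'$, which can be taken arbitrarily close to $\min_{\mathbb D}\operatorname{Re}p$. ∎

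### Corollary 1

Let $p(\zeta)=\zeta(1-\alpha\zeta)^\nu$. In the upper half of $\mathbb D$, we have $\arg\zeta\in[0,\theta_0]$ and $\arg(1-\alpha\zeta)\in[-\theta_1,0]$. These have opposite signs. By conjugate symmetry, $|\arg p|\le\max(\theta_0,\nu\theta_1)$ on all of $\mathbb D$. If $\nu\theta_1<\pi/2$, then $\operatorname{Re}p>0$ there, and Theorem 4 applies.

At a point of $\mathbb D$ where $\arg(1-\alpha\zeta)=-\theta_1$, the continuous argument of $p$ is at most $\theta_0-\nu\theta_1$. If $\nu\theta_1\ge\pi$, this is less than $-\pi/2$. The argument is zero at $\lambda$, so $\operatorname{Re}p<0$ somewhere in $\mathbb D$. Lemma 1 completes part 1. Part 2 follows on replacing $\nu$ by $2\nu$.

For part 3, suppose the rule has $m\ge0$ and response $p$. By Lemma 1, $\operatorname{Re}p$ is a nonnegative harmonic function on $\mathbb D$. Harnack's inequality gives $p(\lambda+\Delta/2)\ge p(\lambda)/3$. The approximation hypothesis, however, gives

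$$\frac{p(\lambda+\Delta/2)}{p(\lambda)}\le\frac32C^2\Big(1-\frac{\alpha\Delta}2\Big)^{2\nu}\le\frac32C^2e^{-\alpha\nu\Delta}<\frac13.$$

This contradiction shows that $m<0$. ∎
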